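# What Independence Tests Can Identify under Measurement Error and Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery under measurement error asks for the causal structure among $n$ variables, each seen only through one noisy measurement. For linear non-Gaussian acyclic models, Dai, Spirtes and Zhang introduced the Transformed Independent Noise (TIN) condition. They showed that, under rank faithfulness, the dimensions of $n$ subspaces defined by independence identify an ordered grouping of the variables. We show that the same $n$ subspaces determine the entire mixing matrix, except for one scalar at each vertex of an explicit type. This requires no faithfulness assumption, and the recovery is polynomial-time linear algebra. The result is optimal: with non-Gaussian measurement errors, these subspaces determine every independence relation between linear transformations of the observations. Under rank faithfulness we also describe which edges are identified. If no vertex has exactly one child, the whole graph is identified up to exchanging vertices with leaf children. In contrast, the equivalence defined by TIN dimensions alone, whose characterization was left open, is coNP-complete to decide and can require $2^{n/2-1}$ queries to learn.

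## 1 Introduction

The variables whose causal relations we want to learn are often recorded with error. Conditional independences among the true variables then usually fail among the recorded ones, and other constraints are needed. We study the random measurement error model

$$\tilde X=A\tilde X+\tilde E,\qquad X=\tilde X+E. \tag{1}$$

Only $X\in\mathbb R^n$ is observed. The matrix $A$ holds the weights of a directed acyclic graph (DAG) $G$, with $A_{vj}\neq0$ exactly when $j\to v$. The $2n$ noises are mutually independent, and each $\tilde E_k$ is non-Gaussian.

Zhang et al. [2] identified an *ordered group decomposition* of $G$ by over-complete independent component analysis (OICA). Dai, Spirtes and Zhang [1] obtained it from independence tests alone, extending the IN, Triad and GIN conditions [6, 7, 8]. For vertex sets $Z,Y$ they define

$$\Omega_{Z;Y}=\{\omega:\ \omega^\top X_Y\perp\!\!\!\perp X_Z\},\qquad \operatorname{TIN}(Z,Y)=|Y|-\dim\Omega_{Z;Y}.$$

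Under rank faithfulness, they show that this number is the size of a minimum vertex cut. The $n$ *one-and-others* values $\operatorname{TIN}(\{i\},[n]\setminus\{i\})$ then give the decomposition. They leave two problems open [1, Appendices F.2 and F.3]. One is to characterize and learn the equivalence class defined by all TIN values. The other is to exploit the subspaces themselves, for example to recover edge weights.

Later work identifies much more than the decomposition, but starts from the mixing matrix. Yang et al. [3, 4] assume that this matrix is known up to column order and scale. They identify the model up to its ancestral or direct ordered grouping, depending on the faithfulness assumption. Dai et al. [5] characterize distributional equivalence with arbitrary latent variables and cycles, and learn the class through OICA. These results do not say how much of this information independence tests can reach.

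We determine this exactly. **1)** The $n$ one-and-others subspaces give every column of the mixing matrix, apart from one scalar for each *loose* vertex (Theorem 1). **2)** With non-Gaussian errors, no other independence relation between linear transformations adds information (Theorem 2). We give the resulting equivalence class in closed form and compute it in polynomial time (Theorems 3 and 4). None of this assumes faithfulness. **3)** Under the assumptions of [1], all edges are identified except those that bypass loose vertices, up to exchanging vertices with leaf children (Theorem 5). **4)** The equivalence defined by TIN values alone is intractable (Theorem 6).

Two of our tools come from elsewhere. Quadratic forms that vanish on the columns of a mixing matrix were used by Wang and Seigal [9] to study OICA with a Gaussian source. The duality between disjoint paths and matchings is due to Ingleton and Piff [10], and was brought to causal discovery as *edge ranks* in [5]. Theorem 6 also has an analogue for Markov equivalence of local independence graphs [11].

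## 2 Motivation: Subspaces and Structural Information

Let $b_k$ be column $k$ of $B=(I-A)^{-1}$, and let $e_i$ be the $i$-th unit vector. We write the one-and-others subspace and its orthogonal complement as

$$\Omega_i=\{\omega\in\mathbb R^n:\ \omega_i=0,\ \omega^\top X\perp\!\!\!\perp X_i\},\qquad S_i=\Omega_i^\perp .$$

The space $S_i$ is spanned by the directions of the noises present in $X_i$. Its dimension counts these directions. Intersecting several such spaces can isolate one of them.

**Example 1 (An edge that dimensions miss).** Take the complete DAG on $1,\dots,5$ with generic weights. Deleting the edge $1\to3$ changes no TIN value (Appendix A.7). In both graphs, however,

$$S_1=\operatorname{span}(e_1,b_1),\qquad S_2=\operatorname{span}(e_2,b_1,b_2),\qquad S_1\cap S_2=\mathbb Rb_1 .$$

Likewise, the vectors of $S_2\cap S_3$ with first coordinate zero form $\mathbb Rb_2$. So the subspaces give the weight $A_{31}=B_{31}-B_{32}B_{21}$.

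**Example 2 (An edge that subspaces miss).** Take the chain $1\to2\to3\to4$ with weights $\alpha,\beta,\gamma$. For $\theta\ne1$, replace $\beta$ by $(1-\theta)\beta$ and add $1\to3$ with weight $\theta\alpha\beta$. Only $b_2$ changes, and it becomes $e_2+(1-\theta)\beta b_3$. No $S_i$ changes. The cause is that vertex 2 has a single child, which puts $e_2,b_2,b_3$ in one plane.

We will show that three directions in a plane, as in Example 2, are the only obstruction.

## 3 With the One-and-Others Subspaces

### 3.1 Notations

The vertex set is $V=[n]$. We write $\operatorname{pa}$, $\operatorname{ch}$, $\operatorname{Anc}$ and $\operatorname{De}$ for parents, children, ancestors and descendants. Every vertex is its own ancestor and descendant. Let $K$ be the set of non-leaf vertices, and let $\mathbb R^F$ be the space of vectors supported in $F\subseteq V$. Put

$$F_k=\operatorname{supp}b_k,\qquad h_k=b_k-e_k=\sum_{c\in\operatorname{ch}(k)}A_{ck}b_c,\qquad P_k=\operatorname{span}(e_k,h_k).$$

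Thus $k\in K$ exactly when $h_k\neq0$. The noise of a leaf has the same direction as its measurement error. The *mixing matrix* of $X$ therefore has columns $b_k$ for $k\in K$, and $e_i$ for $i\in V$. Two weighted DAGs are *mixing equivalent* if their non-leaf columns agree up to order and nonzero scaling. This is the ambiguity that OICA leaves.

Constants count as Gaussian. Unless stated otherwise, the laws of the errors $E_i$ are arbitrary and no moments are assumed. All results are at the population level.

### 3.2 The Independence Cone and its Characterization

We start from a restatement of [1, Theorem 1], together with a dimension count.

**Lemma 1.** The vector $e_i$ and the vectors $b_k$ with $k\in K$ and $i\in F_k$ form a basis of $S_i$.

**Definition 1 (Independence cone).** For $F\subseteq V$, let

$$\mathcal C=\{x\in\mathbb R^n:\ x\in S_i\text{ whenever }x_i\ne0\},\qquad Q(F)=\mathbb R^F\cap\bigcap_{i\in F}S_i .$$

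Both depend only on $\Omega_1,\dots,\Omega_n$, and $Q(F)\subseteq\mathcal C$.

**Definition 2 (Loose vertex).** Process children before their parents. A vertex $k$ is *loose* if $h_k\in\mathbb Re_c\cup Q_c$ for some child $c$. Set $Q_k=P_k$ if $k$ is loose, and $Q_k=\mathbb Rb_k$ otherwise.

Leaves are not loose, and a vertex with exactly one child is loose. Theorem 5 gives a graphical criterion.

**Theorem 1 (Characterization of $\mathcal C$).** For every weighted DAG:

1. $\mathcal C=\bigcup_{i\in V}\mathbb Re_i\ \cup\ \bigcup_{k\in K}Q_k$.
2. The supports of size at least two of vectors in $\mathcal C$ are exactly the sets $F_k$ with $k\in K$. Moreover, $Q(F_k)=Q_k$.
3. A quadratic form that vanishes at every $e_i$ and every $b_k$ vanishes on $\mathcal C$.

So the subspaces determine $b_k$ up to scale when $k$ is not loose. When $k$ is loose, they determine a plane containing $b_k$.

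**Corollary 1.** Suppose that $F_k=\operatorname{De}(k)$ for all $k$, and that no vertex has exactly one child. Then $\Omega_1,\dots,\Omega_n$ determine the mixing matrix up to column order and scale.

### 3.3 Completeness among Independence Conditions

The independence statements checked by IN, Triad, GIN and TIN all have the form $MX\perp\!\!\!\perp NX$. The next theorem covers every such statement, including those that transform both sides.

**Theorem 2 (Completeness).** Suppose that the errors $E_i$ are also non-Gaussian. For all matrices $M,N$ with $n$ columns,

$$MX\perp\!\!\!\perp NX\quad\Longleftrightarrow\quad\mathcal C\subseteq\ker M\cup\ker N .$$

In particular, $\Omega_1,\dots,\Omega_n$ determine all independence relations between linear transformations of $X$.

## 4 Subspace-Based Method for Measurement Error Models

### 4.1 Identifiability of the Weighted Graph

Call $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ *admissible* if every $\theta_k\ne1$, and $\theta_k=0$ unless $k$ is loose. Define

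$$A_\Theta=(I-A\Theta)^{-1}A(I-\Theta).$$

Expanding the inverse gives

$$(A_\Theta)_{vj}=(1-\theta_j)\sum_{p:\,j\rightsquigarrow v}\operatorname{wt}(p)\prod_{k\text{ interior to }p}\theta_k . \tag{2}$$

The sum runs over directed paths of positive length, and $\operatorname{wt}(p)$ is the product of the edge weights. Example 2 is a special case.

**Theorem 3 (Equivalence class).** For weighted DAGs $A,A'$ on $V$, the following are equivalent:

1. $\Omega_i=\Omega_i'$ for all $i$.
2. With non-Gaussian errors, the two models have the same independence relations between linear transformations of the observations.
3. $A'$ is mixing equivalent to $A_\Theta$ for an admissible $\Theta$.

The matrix $\Theta$ in statement 3 is unique.

We then call $A$ and $A'$ *independence equivalent*. Compared with OICA, independence tests lose exactly one real parameter per loose vertex.

### 4.2 Exploiting the Subspaces to Recover the Class

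The following procedure removes one vertex at a time, in the spirit of DirectLiNGAM [6].

**Algorithm 1.** The input is a basis of each $\Omega_i$. Set $U=V$ and $\hat B=I$. While $U\neq\varnothing$:

1. Choose $p\in U$ with $\dim(S_p\cap\mathbb R^U)\le2$.
2. If the dimension is 2, let $F$ be the union of the supports of the vectors in $S_p\cap\mathbb R^U$. Record $(F,Q(F))$. Replace column $p$ of $\hat B$ by any $x\in Q(F)$ with support $F$ and $x_p=1$.
3. Remove $p$ from $U$.

Return the recorded pairs and $\hat A=I-\hat B^{-1}$.

**Theorem 4 (Correctness).** For every weighted DAG, Algorithm 1 terminates after $O(n^5)$ arithmetic operations. It records exactly the pairs $(F_k,Q_k)$ with $k\in K$, and $\hat A$ is a weighted DAG independence equivalent to $A$.

Applying Theorem 3 to $\hat A$ describes the whole class.

**Remark 1 (The remaining scalars).** Suppose that all noises have finite moments of some order $r\ge3$, and that $\tilde E_k$ has a nonzero $r$-th cumulant for each loose $k$. Then one ratio of cumulants per loose vertex completes the mixing matrix (Appendix A.5). This last step is Geary's classical method [13], and it is not an independence test.

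### 4.3 Graphical Criteria

To state the result in terms of unweighted graphs, we use the assumption made in [1].

**Assumption 1 (Rank faithfulness).** For all $Z,Y\subseteq V$, the rank of $B_{Y,\operatorname{Anc}(Z)}$ is the largest possible among all weightings of $G$.

**Definition 3 (Envelope and core).** The *envelope* $G^*$ has an edge $j\to v$ if $G$ has a directed path of positive length from $j$ to $v$ whose interior vertices are all loose. The *core* $G_*$ consists of the edges $j\to v$ of $G^*$ for which no loose $k$ has $j\to k\to v$ in $G^*$.

By definition, $G_*\subseteq G\subseteq G^*$.

**Theorem 5 (Identified edges).** Let $A$ be rank faithful.

1. A vertex $k$ is loose if and only if either it has exactly one child, or $\operatorname{ch}(k)=\{c,d\}$ and $\operatorname{ch}(c)=\{d\}$.
2. Let $A'$, with graph $G'$, be rank faithful and independence equivalent to $A$. Then some permutation $\pi$ maps the loose vertices, the envelope and the core of $G$ onto those of $G'$. In particular,
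$$\pi(G_*)\subseteq G'\subseteq\pi(G^*).$$
The permutation is a product of disjoint transpositions $(k\ l)$, where $l$ is a leaf child of $k$ and $\operatorname{pa}(l)\subseteq\operatorname{Anc}(k)$.

Up to $\pi$, this identifies all ancestor relations and the parent set of every vertex that has no loose parent. If no vertex has exactly one child, then $G'=\pi(G)$.

The transpositions are the changes of centre within ancestral ordered groups found by Yang et al. [3]. Their results take the mixing matrix as input, whereas Theorem 5 needs only independence relations.

## 5 Using Only the Dimensions

For disjoint $Z,Y$, let $\tau_G(Z,Y)$ be the least size of a vertex set that meets every directed path from $\operatorname{Anc}(Z)$ to $Y$, including paths of length zero. Theorems 1–3 of [1] state that, under Assumption 1,

$$\operatorname{TIN}(Z,Y)=\operatorname{rank}B_{Y,\operatorname{Anc}(Z)}=\tau_G(Z,Y). \tag{3}$$

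The equivalence proposed in [1, Appendix F.2] compares all TIN values, together with the coordinates that vanish throughout each $\Omega_{Z;Y}$. This amounts to $\tau_G=\tau_H$, for two reasons. First, with non-Gaussian errors, $\omega$ must vanish on $Z\cap Y$, so overlapping sets add nothing. Second, coordinate $y$ vanishes throughout $\Omega_{Z;Y}$ exactly when removing $y$ from $Y$ lowers the TIN value.

**Theorem 6 (Hardness of dimension equivalence).**

1. Deciding whether $\tau_G=\tau_H$ for two given DAGs is coNP-complete. This holds even if they have the same ancestor relation and differ in one edge.
2. Let $n=2m+2$ with $m\geq1$. Any deterministic algorithm that identifies $\tau_G$ from adaptive queries to its values needs at least $2^m$ queries in the worst case. A randomized algorithm with success probability at least $2/3$ needs at least $2^m/3$.

Unless $\mathrm P=\mathrm{NP}$, the class asked about in [1] therefore has no characterization that can be checked in polynomial time. Unconditionally, it cannot be learned from polynomially many TIN values. Keeping the $n$ subspaces avoids the exponential query cost: every TIN value is then a rank computed from the output of Algorithm 1.

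## 6 Conclusion and Discussions

We determined what independence between linear transformations identifies in model (1) with non-Gaussian errors. The $n$ subspaces introduced in [1] already carry all of this information. They give the mixing matrix up to one scalar per loose vertex, without faithfulness and without OICA.

Three questions remain. **1)** We treat the subspaces as known. Estimators are proposed in [1, §5], but we give no finite-sample analysis. **2)** Algorithm 1 represents the whole weighted class, but it does not select a sparsest or rank faithful member. Nor do we claim that every graph between the core and the envelope occurs. **3)** Our proofs use acyclicity and the absence of unmeasured confounders.

## References

[1] H. Dai, P. Spirtes, K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. NeurIPS, 2022. arXiv:2210.11021.

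[2] K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour. Causal discovery with linear non-Gaussian models under measurement error: structural identifiability results. UAI, 2018.

[3] Y. Yang, A. Ghassami, M. Nafea, N. Kiyavash, K. Zhang, I. Shpitser. Causal discovery in linear latent variable models subject to measurement error. NeurIPS, 2022.

[4] Y. Yang, M. Nafea, N. Kiyavash, K. Zhang, A. Ghassami. Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.

[5] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. ICLR, 2026.

[6] S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. JMLR 12, 2011.

[7] R. Cai, F. Xie, C. Glymour, Z. Hao, K. Zhang. Triad constraints for learning causal structure of latent variables. NeurIPS, 2019.

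[8] F. Xie, B. Huang, Z. Chen, R. Cai, C. Glymour, Z. Geng, K. Zhang. Generalized independent noise condition for estimating causal structure with latent variables. JMLR 25, 2024.

[9] K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

[10] A. W. Ingleton, M. J. Piff. Gammoids and transversal matroids. J. Combin. Theory Ser. B 15, 1973.

[11] S. W. Mogensen. Weak equivalence of local independence graphs. arXiv:2302.12541.

[12] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[13] R. C. Geary. Inherent relations between random variables. Proc. Royal Irish Acad. A 47, 1942.

## A Proofs of Main Results

We number the vertices in a causal order of $G$, so that $B$ is unit lower triangular. The first nonzero coordinate of $\sum_k\gamma_kb_k$ is then the least $k$ with $\gamma_k\ne0$. In particular, the sets $F_k$ are distinct, and for $k\in K$ the first nonzero coordinate of $h_k$ is the first child of $k$.

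We use the Darmois–Skitovich theorem [12]: if $\xi_1,\dots,\xi_N$ are independent and $\sum_j\alpha_j\xi_j\perp\!\!\!\perp\sum_j\beta_j\xi_j$, then each $\xi_j$ with $\alpha_j\beta_j\ne0$ is Gaussian.

### A.1 Proof of Lemma 1

Let $\omega_i=0$. If $\omega^\top X\perp\!\!\!\perp X_i$, the Darmois–Skitovich theorem gives $\omega^\top b_k=0$ for all $k\in K$ with $i\in F_k$. Conversely, under these equations $\omega^\top X$ and $X_i$ share no noise, so they are independent. Hence the listed vectors span $S_i$.

The listed $b_k$ are linearly independent and have $k\le i$. If $e_i$ were a combination of them, the least index used would be $i$. Then $i\in K$ and $e_i=b_i$, which is impossible. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Let $\mathcal U$ denote the union in part 1.

*Step 1: quadratic forms.* Let $q$ vanish at every $e_i$ and $b_k$. We show by downward induction that $q$ vanishes on each $Q_k$. This is clear unless $k$ is loose. If $k$ is loose, induction gives $q(h_k)=0$. Since also $q(e_k)=0$, we have

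$$q(\alpha e_k+\beta h_k)=\alpha\beta\,q(b_k)=0 .$$

Thus $q$ vanishes on $\mathcal U$.

The cone $\mathcal C$ is the common zero set of the quadratic forms $x\mapsto x_i\,\omega^\top x$, for $i\in V$ and $\omega\in\Omega_i$. By Lemma 1 it contains every $e_i$ and $b_k$. Hence $\mathcal U\subseteq\mathcal C$.

*Step 2: the reverse inclusion.* Lemma 1 and triangularity give

$$S_k\cap\mathbb R^{\{k,\dots,n\}}=P_k . \tag{4}$$

We prove the following by downward induction on $k$.

- (a) If $k\in K$, then $Q(F_k)=Q_k$.
- (b) If $x\in\mathcal C\setminus\mathbb Re_k$ has first nonzero coordinate $k$, then $k\in K$, $\operatorname{supp}x=F_k$ and $x\in Q_k$.

For (a), equation (4) gives $\mathbb Rb_k\subseteq Q(F_k)\subseteq P_k$. If $k$ is loose, then $e_k+b_k$ lies in $\mathcal C$ by Step 1 and has support $F_k$. So $Q(F_k)=P_k$.

Conversely, if $Q(F_k)=P_k$, then $h_k\in\mathcal C$. Applying (b) at the first child $c$ of $k$ gives $h_k\in\mathbb Re_c\cup Q_c$. So $k$ is loose.

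For (b), we have $x\in S_k$, so $x\in P_k$ by (4). Since $x_k\ne0$ and $x\notin\mathbb Re_k$, we get $k\in K$ and $x=\alpha e_k+\beta h_k$ with $\alpha\beta\ne0$. Thus $\operatorname{supp}x=F_k$, and $x\in Q(F_k)=Q_k$.

Statements (a) and (b) give parts 1 and 2. Step 1 then gives part 3.

*The corollary.* Suppose that a loose vertex exists, and let $k$ be the last one. Then $h_k\in\mathbb Re_c\cup\mathbb Rb_c$ for a child $c$. If $h_k\in\mathbb Rb_c$, then $c$ is the only child of $k$. If $h_k\in\mathbb Re_c$, then $\operatorname{De}(k)=F_k=\{k,c\}$, with the same conclusion. Both cases are excluded. So every $Q_k$ is a line, and part 2 applies. ∎

### A.3 Proof of Theorem 2

Suppose that $MX\perp\!\!\!\perp NX$. Let $\alpha^\top$ be a row of $M$ and $\omega^\top$ a row of $N$. By the Darmois–Skitovich theorem, $(\alpha^\top x)(\omega^\top x)$ vanishes at every $e_i$ and $b_k$. By Theorem 1 it vanishes on $\mathcal C$. Since this holds for all pairs of rows, each $x\in\mathcal C$ has $Mx=0$ or $Nx=0$.

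Conversely, $\mathcal C$ contains the direction of every noise. The stated inclusion therefore implies that $MX$ and $NX$ involve disjoint sets of noises. ∎

### A.4 Proof of Theorem 3

Statement 1 implies statement 2 by Theorem 2. The converse follows from the definition of $\Omega_i$, which by Lemma 1 does not depend on the error laws.

Since $B-I=BA$, the matrix with columns $e_k+(1-\theta_k)h_k$ is

$$I+BA(I-\Theta)=B(I-A\Theta).$$

Its inverse is $(I-A\Theta)^{-1}(I-A)=I-A_\Theta$. So $A_\Theta$ is a weighted DAG, and its non-leaf columns are

$$e_k+(1-\theta_k)h_k,\qquad k\in K. \tag{5}$$

As $\theta_k$ ranges over its admissible values, (5) lists the vectors of $Q_k$ with support $F_k$, each exactly once up to scale.

Assume statement 1. By Theorem 1 for both models, there is a bijection $\varphi:K\to K'$ with

$$F'_{\varphi(k)}=F_k,\qquad Q'_{\varphi(k)}=Q_k . \tag{6}$$

Thus $b'_{\varphi(k)}$ lies in $Q_k$ and has support $F_k$. This gives statement 3. Since the supports $F_k$ are distinct, it also gives the uniqueness of $\Theta$.

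Assume statement 3. The vector (5) lies in $S_i$ for every $i\in F_k$. By Lemma 1, $S_i'\subseteq S_i$, and the two spaces have the same dimension. This gives statement 1. ∎

### A.5 Proof of Theorem 4 and Remark 1

Call $k\in K$ *found* if $(F_k,Q_k)$ has been recorded. We maintain two invariants:

- The columns $b_k$ not yet found are supported in $U$.
- The found columns, restricted to $V\setminus U$, are linearly independent.

Both hold initially. Together with Lemma 1, they show that for $p\in U$, the space $S_p\cap\mathbb R^U$ has a basis consisting of $e_p$ and the unfound $b_k$ with $p\in F_k$.

Step 1 is always possible. If some vertex of $K$ is unfound, take $p$ to be the first such vertex. It lies in $U$ and in the support of no other unfound column. If all are found, any $p\in U$ works.

Now consider any choice of $p$ allowed in Step 1. If the dimension is 1, all unfound columns vanish at $p$, so removing $p$ preserves the invariants.

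If the dimension is 2, exactly one unfound $b_k$ is nonzero at $p$. Hence $F=F_k$ and $Q(F)=Q_k$. This column vanishes on $V\setminus U$ but not at $p$, so the invariants again persist. A suitable $x$ is easy to find, because at most two lines in $Q_k$ fail to have support $F_k$.

At termination $U$ is empty, so every column has been found. In the order of removal, $\hat B$ is unit lower triangular. Its non-leaf columns are multiples of vectors (5), so Theorem 3 applies.

There are at most $n^2$ dimension computations, each costing $O(n^3)$. There are at most $n$ computations of $Q(F)$, each costing $O(n^4)$. This proves Theorem 4.

For Remark 1, call the vertices $p$ at which a pair is recorded *pivots*. Suppose that the previously found columns are known up to scale. Let the current column be $b=b_k/(b_k)_p$, with $k$ loose, and choose $c\in F_k\setminus\{p\}$.

For $u\in\{p,c\}$, triangularity gives a vector $\omega^u$ that is orthogonal to the previously found columns and agrees with $e_u$ outside the previous pivots. Among the noises common to $X_p$ and $X_c$, only $\tilde E_k$ appears in $(\omega^u)^\top X$. Writing $b(u)$ for coordinate $u$ of $b$, we get

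$$\operatorname{cum}\big(\underbrace{X_p,\dots,X_p}_{r-2},\,X_c,\,(\omega^u)^\top X\big)=\kappa\,b(c)\,b(u),$$

where $\kappa\ne0$ is the $r$-th cumulant of $(b_k)_p\tilde E_k$. The ratio of the two values gives $b(c)$. Together with $b(p)=1$, this determines $b$ in the plane $Q_k=\operatorname{span}(e_p,b)$. ∎

### A.6 Proof of Theorem 5

Put $W=I-A$. Join row $v$ to column $u$ if $u=v$ or $u\to v$. Let $\nu_G(D,U)$ be the maximum size of a matching between rows $D$ and columns $U$. The next lemma is a form of the duality in [10, 5].

**Lemma 2.** If $D=V\setminus\operatorname{Anc}(Z)$ and $U=V\setminus Y$, then

$$\operatorname{rank}B_{Y,\operatorname{Anc}(Z)}=|Y|-|D|+\operatorname{rank}W_{D,U}. \tag{7}$$

Under Assumption 1, $\operatorname{rank}W_{D,U}=\nu_G(D,U)$ for every $U$ and every descendant-closed $D$. Moreover, $F_k=\operatorname{De}(k)$ for all $k$.

*Proof.* The vectors orthogonal to all $b_k$ with $k\in\operatorname{Anc}(Z)$ are the combinations of the rows of $W$ indexed by $D$. Those supported in $Y$ form a space of dimension $|D|-\operatorname{rank}W_{D,U}$. The same dimension equals $|Y|-\operatorname{rank}B_{Y,\operatorname{Anc}(Z)}$. This proves (7).

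Scaling the rows of $W$ makes all its allowed entries free. The generic rank of a matrix with free entries is its matching number, by the determinant expansion. With (7), this proves the second claim.

Finally, let $v\in\operatorname{De}(k)\setminus\{k\}$ and $Y=(\operatorname{Anc}(k)\setminus\{k\})\cup\{v\}$. Then $\det B_{Y,\operatorname{Anc}(k)}=\pm B_{vk}$. This is nonzero for generic weights, so it is nonzero under Assumption 1. ∎

**Part 1.** If $k$ is loose, then $h_k\in P_c=\operatorname{span}(b_c,h_c)$ for a child $c$. Multiplying by $W$ gives

$$Ae_k=A_{ck}e_c+\lambda Ae_c$$

for some $\lambda$. If $\lambda Ae_c=0$, then $\operatorname{ch}(k)=\{c\}$.

Otherwise $\operatorname{ch}(k)=\{c\}\cup\operatorname{ch}(c)$, and $W_{D,\{k,c\}}$ has rank one for $D=\operatorname{De}(c)\setminus\{c\}$. If $c$ had two children, the matching number would be two, contradicting Lemma 2. So $c$ has exactly one child.

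Conversely, a vertex with one child is loose. If $\operatorname{ch}(k)=\{c,d\}$ and $\operatorname{ch}(c)=\{d\}$, then $h_k\in\operatorname{span}(b_c,b_d)=P_c=Q_c$. So $k$ is loose.

**Part 2.** We construct $\pi$ and then compare both graphs with an intermediate model.

*Step 1: the permutation.* Take $\varphi$ from (6), and suppose that $l=\varphi(k)\ne k$. By Lemma 2, each $F_j$ with $j\in K$ is descendant-closed in both graphs. So if $F_j$ contains $l$, it contains $F'_l=F_k$, and hence $j\in\operatorname{Anc}(k)$.

Since $l$ is a proper descendant of $k$, this excludes $j=l$. Thus $l$ is a leaf of $G$. Applying the same observation to the parents of $l$ gives $\operatorname{pa}(l)\subseteq\operatorname{Anc}(k)$. The last edge of a path from $k$ to $l$ must therefore be $k\to l$.

The transpositions $(k\ \varphi(k))$ with $\varphi(k)\neq k$ are thus disjoint. Their product $\pi$ extends $\varphi$. It maps leaves to leaves, and by (6) it preserves looseness.

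*Step 2: the intermediate model.* Define $B''$ by

$$b''_{\pi k}=b_k/(b_k)_{\pi k}\quad(k\in K),\qquad b''_{\pi l}=e_{\pi l}\quad(l\notin K).$$

This matrix has unit diagonal and the same support as $B'$. It therefore defines a weighted DAG $A''$, with graph $G''$. This model is mixing equivalent to $A$, but need not be rank faithful.

The models $A'$ and $A''$ have the same supports $F'_u$, the same spaces $Q'_u$ and the same loose vertices. By (5), each is obtained from the other through an admissible $\Theta$. Formula (2) gives $G'\subseteq(G'')^*$ and $G''\subseteq(G')^*$. For a fixed set of loose vertices, taking the envelope is monotone and idempotent. Hence

$$(G'')^*=(G')^* . \tag{8}$$

*Step 3: $\pi(G)\subseteq G''$.* Let $j\to v$ be an edge of $G$. Let $\omega^\top$ be row $\pi v$ of $I-A''$, and suppose for contradiction that $\omega_{\pi j}=0$.

Write $\omega^\top=y^\top W$, so that $y\ne0$ and $y_u=\omega^\top b_u$. Since $\omega^\top b''_{\pi u}=0$ for $u\ne v$, we have:

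- $y_k=0$ for every $k\in K\setminus\{v\}$;
- $\omega_{\pi l}=0$ for every leaf $l\ne v$.

Also, $y_l=\omega_l$ for every leaf $l$. Let $L$ be the set of leaves $l\ne v$ with $\omega_l\ne0$. Then $y$ is supported in $L\cup\{v\}$, and $\omega$ vanishes on $\pi L$. Each $l\in L$ is moved by $\pi$, so $\pi l\to l$ is an edge of $G$.

Suppose first that $v=\pi j$. Then $v$ is a leaf and $y_v=\omega_v=0$. The matrix $W_{L,\pi L}$ has a perfect matching, so it is nonsingular by Lemma 2. This forces $y=0$, a contradiction.

Now suppose that $v\ne\pi j$. Then $\omega_j=0$: either $\pi j=j$, or $\pi j$ is a leaf different from $v$ and the second bullet applies. Also $j\notin\pi L$, because $\omega_{\pi j}=0$.

Put $\Delta=\operatorname{De}(v)\setminus(L\cup\{v\})$. We claim that $\omega$ vanishes on $\Delta$, and that $\Delta$ is disjoint from $\pi L\cup\{j\}$. This is trivial if $v$ is a leaf. Otherwise $\operatorname{De}(v)=\operatorname{supp}b''_{\pi v}$, and we argue as follows.

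- By triangularity of $B''$, $\omega$ vanishes on $\operatorname{De}(v)\setminus\{\pi v\}$. Since $\omega_{\pi v}=1$, we have $\pi v\in L\cup\{v\}$. So $\omega$ vanishes on $\Delta$.
- If $l\in L$ and $\pi l\in\operatorname{De}(v)$, then $l\in\operatorname{De}(v)$ and $\omega_l\ne0$. So $l=\pi v$, and $\pi l=v\notin\Delta$.
- Acyclicity gives $j\notin\Delta$.

The set $D=L\cup\{v\}\cup\Delta$ is descendant-closed. It has a perfect matching to $U=\pi L\cup\{j\}\cup\Delta$, given by $l\mapsto\pi l$, $v\mapsto j$ and the identity on $\Delta$. So $W_{D,U}$ is nonsingular. But $y$ is supported in $D$ and $\omega$ vanishes on $U$, which again forces $y=0$.

*Step 4: conclusion.* Step 3 and (8) give $\pi(G^*)\subseteq(G')^*$. Exchanging the roles of $A$ and $A'$ yields the same $\pi$ and the reverse inclusion. The core is determined by the envelope and the loose vertices, so $\pi$ also preserves it. ∎

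### A.7 Proof of Theorem 6 and Example 1

For disjoint $Z,Y$, put $D=V\setminus\operatorname{Anc}(Z)$ and $U=V\setminus Y\supseteq Z$. If $G$ and $H$ have the same ancestor relation, then (3) and Lemma 2 give

$$\tau_H(Z,Y)-\tau_G(Z,Y)=\nu_H(D,U)-\nu_G(D,U). \tag{9}$$

We also use an elementary fact.

**Lemma 3.** Adding $\lambda\ne0$ to entry $(v,u)$ of a matrix $M$ raises its rank if and only if there are $x,y$ with $Mx=0$, $y^\top M=0$ and $y_vx_u\ne0$.

*Proof.* If no such $y$ exists, then $e_v$ is in the column space of $M$, so the rank cannot rise. The case of $x$ is symmetric. If both exist, the new matrix sends $x$ to $\lambda x_ue_v$. Its column space thus contains $e_v$ and all columns of $M$, while $e_v$ is not in the column space of $M$. ∎

**Part 1.** A pair $(Z,Y)$ certifies inequivalence, and minimum cuts are computable in polynomial time. So the problem is in coNP.

For hardness, take a 3-CNF formula with at least one variable. Create vertices $s,t$, vertices $z_i,r_i^0,r_i^1$ for each variable $i$, a vertex $p_C$ for each clause $C$, and a vertex $o$ for each occurrence of a literal. The edges of $G$ are:

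- $s\to z_i\to t$ and $s\to p_C\to t$;
- $z_i\to r_i^\beta$ and $t\to r_i^\beta$, for $\beta\in\{0,1\}$;
- $o\to p_C$, if $o$ occurs in $C$;
- $o\to r_i^\beta$, if $o$ is a literal of variable $i$ that the value $\beta$ makes false.

Let $H$ be $G$ with the edge $s\to t$ added. Both are DAGs with the same ancestor relation. We show that $\tau_G\ne\tau_H$ exactly when the formula is satisfiable.

Let $(\beta_i)$ be a satisfying assignment, and choose a true occurrence $o_C$ in each clause. Take

$$Z=\{z_i\}_i\cup\{o_C\}_C,\qquad U=Z\cup\{s\}\cup\{r_i^{1-\beta_i}\}_i .$$

Then $\operatorname{Anc}(Z)=Z\cup\{s\}$. In $H$, all of $U$ can be matched into $D$ by

$$s\mapsto t,\qquad z_i\mapsto r_i^{\beta_i},\qquad o_C\mapsto p_C,\qquad r_i^{1-\beta_i}\mapsto r_i^{1-\beta_i}.$$

In $G$, the columns $s$, $o_C$ and $r_i^{1-\beta_i}$ are adjacent within $D$ only to the rows $p_C$ and $r_i^{1-\beta_i}$. There is one fewer such row than column. So $\nu_G(D,U)<|U|$, and (9) gives $\tau_G\ne\tau_H$.

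Conversely, suppose that $\nu_H(D,U)>\nu_G(D,U)$ for some disjoint $Z,Y$. Then $t\in D$ and $s\in U$. Let $M$ be a generic matrix with the zero pattern of $W_{D,U}$ for $G$. Lemma 3 gives null vectors $x,y$ with $x_s\neq 0$ and $y_t\ne0$. Extend them by zero to $V$. They have three properties:

- (i) If $u\in U$, the support of $y$ does not meet $\{u\}\cup\operatorname{ch}(u)$ in exactly one vertex.
- (ii) If $v\in D$, the support of $x$ does not meet $\{v\}\cup\operatorname{pa}(v)$ in exactly one vertex.
- (iii) If $u\to v$ in $G$, then $y_vx_u=0$.

The first two follow from $y^\top M=0$ and $Mx=0$. The third follows from Lemma 3, because $M$ has maximal rank for its pattern.

By (iii), $x_{z_i}=x_{p_C}=0$. Since $x_s\ne0$, property (ii) gives $z_i\notin D$. All children of $z_i$ are descendants of $t$ and so lie in $D$. Hence $z_i\in Z\subseteq U$. By (i), there is a value $\beta_i$ such that $y$ is nonzero at $r_i^{\beta_i}$.

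If $p_C\notin D$, then $p_C\in Z\subseteq U$, because its only child $t$ lies in $D$. This contradicts (i). So $p_C\in D$, and (ii) gives an occurrence $o$ in $C$ with $x_o\ne0$. By (iii), $o$ is not a parent of any $r_i^{\beta_i}$, so its literal is true. Thus $(\beta_i)$ satisfies every clause.

**Part 2.** Use vertices $s,t$ and $a_i^0,a_i^1$ for $i\in[m]$. For $\sigma\in\{0,1\}^m$, put $c_i=a_i^{\sigma_i}$ and $l_i=a_i^{1-\sigma_i}$. Let $G_\sigma$ have the edges

$$s\to c_i,\qquad s\to l_i,\qquad c_i\to l_i,\qquad c_i\to t .$$

Let $H_\sigma$ have the additional edge $s\to t$, and put $Y_\sigma=\{c_1,\dots,c_m,t\}$.

First, $\tau_{H_\sigma}$ does not depend on $\sigma$. Up to scaling, the non-leaf columns of $H_\sigma$ form a generic matrix whose column supports are $V$ and the sets $\{a_i^0,a_i^1,t\}$. By (3), $\tau_{H_\sigma}(Z,Y)$ is the rank of its submatrix on rows $Y$ and on the columns whose support meets $Z$. Call this common function $\tau_0$.

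Next, suppose that $\tau_{G_\sigma}(Z,Y)\ne\tau_0(Z,Y)$. Then $Z\ne\varnothing$, so $s\in\operatorname{Anc}(Z)$. A minimum cut $\Gamma$ in $G_\sigma$ fails to be a cut in $H_\sigma$. Hence $t\in Y$ and $s,t\notin\Gamma$, which also gives $s\notin Y$.

The cut $\Gamma$ must contain every $c_i$ and every $l_i\in Y$. If $q$ of the $l_i$ lie in $Y$, it follows that

$$\tau_0(Z,Y)\ge|\Gamma|+1\ge m+q+1 .$$

Since $Z$ and $Y$ are disjoint, the $m+1$ non-leaf vertices form a cut in $H_\sigma$. So $q=0$. As $|Y|\ge\tau_0(Z,Y)\ge m+1$, we get $Y=Y_\sigma$.

The two functions do differ: at $Z=\{l_1,\dots,l_m\}$ and $Y=Y_\sigma$, their values are $m$ and $m+1$.

An algorithm that receives answers from $\tau_0$ therefore cannot exclude $G_\sigma$ until it makes a query with $Y=Y_\sigma$. These $2^m$ sets are distinct, which proves the deterministic bound.

A randomized algorithm making at most $N$ queries to $\tau_0$ uses some $Y_\sigma$ with probability at most $N/2^m$. Its output distributions on $\tau_0$ and $\tau_{G_\sigma}$ then differ by at most $N/2^m$ in total variation. Success probability $2/3$ on both requires $N/2^m\ge1/3$. ∎

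**Example 1.** Both graphs have the same ancestor relation. If $Z=\varnothing$, both TIN values are zero. Otherwise let $i=\max Z$, so that $D=\{i+1,\dots,5\}$ and $i\in U$. By (9), it suffices to modify any matching of the complete DAG that joins row 3 to column 1. Such a matching requires $i\le2$. If $i=2$, exchange columns 1 and 2. If $i=1$, row 2 is unmatched or matched to column 2, and we exchange rows 2 and 3. In both cases we obtain a matching of the same size that avoids the deleted edge. ∎
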